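\documentclass[11pt]{article}

\usepackage{fullpage,times,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{A Short Proof of the Oracle Complexity Lower Bound\\ for Second-Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Arjevani, Shamir and Shiff proved a lower bound on the number of gradient and
Hessian evaluations needed to minimize a smooth, strongly convex function. Most
of their proof is spent on estimating a minimizer for which no formula is
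available. We give a short proof in which the minimizer is chosen first and the
function is fitted to it. The theorem then reduces to elementary inequalities
for two explicit sequences. A third sequence shows that an additional
logarithmic factor is necessary, as those authors conjectured. Their bounds for
convex functions and higher-order methods follow from the same construction.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\[
\min_{\bw\in\reals^d} f(\bw),
\]
where $f$ is $\lambda$-strongly convex, its gradient is $\mu_1$-Lipschitz, and
its Hessian is $\mu_2$-Lipschitz. In the oracle model of \citet{NY83}, a
second-order method learns about $f$ only by asking for its value, gradient and
Hessian at points of its choice. Suppose that the method starts within distance
$D$ of the minimizer. How many queries does it need to reach error $\epsilon$?

The main theorem of \citet{ASS19} states that in high dimension, every
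deterministic method needs
\begin{equation}\label{eq:main}
\Omega\left(\min\left\{\sqrt{\frac{\mu_1}{\lambda}}~,~
\left(\frac{\mu_2D}{\lambda}\right)^{2/7}\right\}
+\log\log_{18}\left(\frac{\lambda^3}{\mu_2^2\epsilon}\right)\right)
\end{equation}
queries in the worst case. The first term is the price of getting near the
minimizer, and the second says that convergence from there is at best quadratic.
The original proof fixes a hard function and then studies its minimizer, which
is given only implicitly by a nonlinear recurrence. Six of the proof's eight
lemmas serve this purpose.

We observe that this analysis becomes unnecessary if each term of the hard
function carries a weight in $[0,1]$. Such weights do no harm to convexity,
smoothness, or the way the function hides information. Moreover, the optimality
conditions are \emph{linear} in the weights, so we can name the minimizer and
read off the weights which produce it. This has the following consequences:
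\begin{itemize}
\item We obtain \eqref{eq:main} for the same algorithms and functions, with small
explicit constants. The six lemmas on the minimizer are replaced by a one-line
identity.
\item Each term of \eqref{eq:main} corresponds to an explicit choice of
minimizer: an arithmetic progression for the first, and repeated squaring for
the second.
\item A geometric progression gives a further logarithmic factor when $D$ is
large (Appendix~\ref{app:log}).
\end{itemize}

\subsection*{Related Work}

The closest work is that of \citet{ASS19}, and we keep several of its
ingredients: the chain of differences of consecutive coordinates, which descends
from the quadratic construction in \citet{Nes04}; the truncated cubic applied to
each difference; and the adversarial choice of coordinates, which goes back to
\citet{NY83}. Lemmas~\ref{lem:hide} and~\ref{lem:smooth} below are standard, and
are proved here for completeness. Our two sequences imitate the two decay rates
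which \citet{ASS19} establish for their minimizer.

For strongly convex functions, \citet{KS20} extend the lower bound to
higher-order oracles, again by estimating the coordinates of an implicit
minimizer. \citet{BB24} and \citet{Bai26} treat H\"older smoothness and uniform
convexity. The general idea of prescribing the solution and building a hard
function around it is familiar from first-order lower bounds based on
interpolation, such as that of \citet{DT22}. Our contribution is to carry this
out for \eqref{eq:main} by reweighting the chain, which we have not seen done
before.

Without strong convexity, short proofs are already known. \citet{Nes21} uses a
chain with an explicit minimizer, for methods obeying a span condition.
\citet[Proposition 3.1]{Dorn26}, in a lower bound for randomized parallel
methods, ties one end of the chain to a constant and applies Jensen's
inequality. Chains tied in this way also appear in \citet{CDHS21}. We tie our
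chain in the same manner, and Sections~\ref{sec:convex} and~\ref{sec:higher} use
the argument found in Dorn's paper. We claim no novelty for those two sections,
which are included so that all three lower bounds of \citet{ASS19} are covered.

\section{Main Results}

A $k$-th order oracle answers a query $\bw$ with
$f(\bw),\nabla f(\bw),\ldots,\nabla^k f(\bw)$. A \emph{$k$-th order algorithm}
is a rule which, in any given dimension, generates points $\bw_1,\bw_2,\ldots$,
each determined by the answers at the earlier points. We write $T_\epsilon$ for
the first index $t$ such that $f(\bw_t)-\min f\leq\epsilon$, with
$T_\epsilon=\infty$ if there is none. Vectors carry the Euclidean norm, and
derivatives the induced operator norm.

\subsection{Second-order Oracle}

The following is Theorem~1 of \citet{ASS19}, with values supplied for its
universal constants.

\begin{theorem}\label{thm:strong}
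Let $\mu_1,\mu_2,\lambda,D,\epsilon>0$ satisfy $\mu_1/\lambda\geq 9$,
$\mu_2D/\lambda\geq 16$ and $\epsilon<\lambda^3/\mu_2^2$. For every second-order
algorithm, there are a dimension $d$ and a twice differentiable
$f:\reals^d\to\reals$ with the following properties:
\begin{itemize}
\item $f$ is $\lambda$-strongly convex, $\nabla f$ is $\mu_1$-Lipschitz,
$\nabla^2f$ is $\mu_2$-Lipschitz, and the minimizer of $f$ is within distance
$D$ of $\bw_1$.
\item When the algorithm is run on $f$,
\[
T_\epsilon~\geq~\frac14\left(\min\left\{\sqrt{\frac{\mu_1}{\lambda}}~,~
\left(\frac{\mu_2D}{\lambda}\right)^{2/7}\right\}
+\log_2\log_{18}\left(\frac{\lambda^3}{\mu_2^2\epsilon}\right)\right).
\]
\end{itemize}
\end{theorem}

The next statement is their Theorem~2, which covers the convex case.

\begin{theorem}\label{thm:convex}
Let $\mu_1,\mu_2,D,\epsilon>0$. For every second-order algorithm, there are a
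dimension $d$ and a twice differentiable convex $f:\reals^d\to\reals$ with the
following properties:
\begin{itemize}
\item $\nabla f$ is $\mu_1$-Lipschitz, $\nabla^2f$ is $\mu_2$-Lipschitz, and $f$
has a minimizer within distance $D$ of $\bw_1$.
\item When the algorithm is run on $f$,
\[
T_\epsilon~\geq~\frac15\min\left\{\sqrt{\frac{\mu_1D^2}{\epsilon}}~,~
\left(\frac{\mu_2D^3}{\epsilon}\right)^{2/7}\right\}.
\]
\end{itemize}
\end{theorem}

\subsection{Higher Order Oracles}

The last statement implies their Theorem~3, which has an extra factor $k$ in the
denominator.

\begin{theorem}\label{thm:higher}
Let $k\geq1$ be an integer and let $\mu_k,D,\epsilon>0$. For every $k$-th order
algorithm, there are a dimension $d$ and a $k$ times differentiable convex
$f:\reals^d\to\reals$ with the following properties:
\begin{itemize}
\item $\nabla^kf$ is $\mu_k$-Lipschitz, and $f$ has a minimizer within distance
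$D$ of $\bw_1$.
\item When the algorithm is run on $f$,
\[
T_\epsilon~\geq~\frac13\left(\frac{\mu_kD^{k+1}}{(k+1)!\,\epsilon}\right)^{2/(3k+1)}.
\]
\end{itemize}
\end{theorem}

\section{Proof Ideas}

Ignore $\mu_1$ for the moment, and consider
\[
f(x_1,\ldots,x_T)=\frac13\sum_{i=1}^{T}c_i|x_{i-1}-x_i|^3+\frac12\sum_{i=1}^Tx_i^2,
\]
where $x_0$ is a constant and $c_i\in[0,1]$. A cubic term whose argument is zero
is invisible to a second-order oracle. After an adversarial rotation, an
algorithm therefore discovers one coordinate per query, and $x_T=0$ at each of
its first $T$ points. So we want a minimizer whose norm is small and whose last
coordinate is large.

Take any $z_0>z_1>\cdots>z_T>0$ and set $x_0=z_0$. The point $(z_1,\ldots,z_T)$
minimizes $f$ exactly when
\[
c_i\,(z_{i-1}-z_i)^2=z_i+\cdots+z_T\qquad\text{for all } i.
\]
With all weights equal to $1$, this is essentially the recurrence analyzed by
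\citet{ASS19}. We use it instead as the \emph{definition} of $c_i$, and the only
thing left to check is the inequality
\[
z_i+\cdots+z_T\leq(z_{i-1}-z_i)^2 .
\]
The progression $z_i=T^2(T+1-i)$ satisfies it and has norm at most $T^{7/2}$,
which explains the exponent $2/7$. Its gaps equal $T^2$, so we may cap the
curvature of the cubic at order $T^2$, which explains the term
$\sqrt{\mu_1/\lambda}$. The sequence $z_0=1$, $z_i=z_{i-1}^2/4$ satisfies the
inequality as well, and gives the doubly logarithmic term. Since a sum of two
terms is at most twice the larger one, the two sequences never have to be
combined.

\section{Proof of \thmref{thm:strong}}\label{sec:strong}

We first normalize. Let $r=16\lambda/\mu_2$. Suppose that $f$ is $1$-strongly
convex, with $(\mu_1/\lambda)$-Lipschitz gradient and $16$-Lipschitz Hessian.
Then $\bw\mapsto\lambda r^2f((\bw-\bw_1)/r)$ has the parameters
$\lambda,\mu_1,\mu_2$, and the oracles of the two functions simulate each other.
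Distances are multiplied by $r$ and errors by $\lambda r^2$, so the three ratios
in the theorem are unchanged. We may thus assume
\[
\bw_1=\mathbf{0},\qquad\lambda=1,\qquad\mu_2=16,\qquad
\Delta:=\frac{\mu_1}{9}\geq1,\qquad D\geq1,\qquad\epsilon<\frac1{256}.
\]

Let $g:\reals\to\reals$ be the convex function determined by
\begin{equation}\label{eq:g}
g(0)=g'(0)=0,\qquad g''(x)=2\min\{|x|,\Delta\}.
\end{equation}
Thus $g'$ is $2\Delta$-Lipschitz, $g''$ is $2$-Lipschitz, and $g'(x)=x^2$ on
$[0,\Delta]$. Given an integer $T\geq1$, a number $z_0$, weights
$c_1,\ldots,c_T\in[0,1]$ and orthonormal vectors
$\bv_1,\ldots,\bv_T\in\reals^{2T}$, define
\begin{equation}\label{eq:h}
h(\bw)=\sum_{i=1}^Tc_i\,g(x_{i-1}-x_i),\qquad\text{where } x_0=z_0
\text{ and } x_i=\inner{\bv_i,\bw}\text{ for } i\geq1.
\end{equation}
We also put $\bv_0=\mathbf{0}$, so that $x_{i-1}-x_i$ has gradient
$\bv_{i-1}-\bv_i$ for every $i$. Our hard function is
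\[
f(\bw)=h(\bw)+\frac12\norm{\bw}^2,
\]
which is twice differentiable and $1$-strongly convex. We choose the weights in
Subsection~\ref{subsec:min}, the vectors in Subsection~\ref{subsec:hide}, and
the remaining parameters in Subsection~\ref{subsec:set}.

\subsection{Minimizer of $f$}\label{subsec:min}

Call a sequence $z_0>z_1>\cdots>z_T>0$ \emph{admissible} if
\[
s_i:=z_i+\cdots+z_T~\leq~g'(z_{i-1}-z_i)\qquad\text{for } i=1,\ldots,T.
\]
Given such a sequence, we take $c_i=s_i/g'(z_{i-1}-z_i)\in(0,1]$. These weights
do not depend on the vectors $\bv_i$.

\begin{lemma}\label{lem:min}
With these weights, the minimizer of $f$ is $\bw^*=\sum_{i=1}^Tz_i\bv_i$.
\end{lemma}
\begin{proof}
At $\bw^*$ we have $c_i\,g'(x_{i-1}-x_i)=s_i$. Hence, with $s_{T+1}=0$,
\[
\nabla f(\bw^*)=\sum_{i=1}^Ts_i(\bv_{i-1}-\bv_i)+\bw^*
=\sum_{i=1}^T(s_{i+1}-s_i+z_i)\,\bv_i=\mathbf{0}.\qedhere
\]
\end{proof}

\subsection{Oracle Complexity Lower Bound}\label{subsec:hide}

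For later use, the next two lemmas allow any $k$ times continuously
differentiable $g$ in \eqref{eq:h}, where $k\geq1$.

\begin{lemma}\label{lem:hide}
Suppose that $g(0)=g'(0)=\cdots=g^{(k)}(0)=0$, and fix $z_0$, the weights and
$\alpha\geq0$. For every $k$-th order algorithm, the vectors
$\bv_1,\ldots,\bv_T$ can be chosen so that its run on
$h+\frac\alpha2\norm{\cdot}^2$ satisfies $\inner{\bv_T,\bw_t}=0$ for all
$t\leq T$.
\end{lemma}
\begin{proof}
For $t=1,\ldots,T$, do the following. When the algorithm produces $\bw_t$, pick
a unit vector $\bv_t\in\reals^{2T}$ orthogonal to the $2t-1$ vectors
$\bw_1,\ldots,\bw_t,\bv_1,\ldots,\bv_{t-1}$. Then answer the query as if the sum
in \eqref{eq:h} ended at $i=t$, which involves only vectors already picked.

These answers are correct for the final function. Indeed, if $i>t$, then
$\bv_{i-1}$ and $\bv_i$ are both orthogonal to $\bw_t$. So the $i$-th term has
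argument $0$ at $\bw_t$, and it vanishes there together with its first $k$
derivatives. Thus $\bw_1,\ldots,\bw_T$ is the algorithm's true run, and $\bv_T$
was picked orthogonal to all of these points.
\end{proof}

Choose the vectors by this lemma, with $k=2$ and $\alpha=1$. By strong convexity
and \lemref{lem:min}, for all $t\leq T$,
\begin{equation}\label{eq:gap}
f(\bw_t)-f(\bw^*)~\geq~\frac12\norm{\bw_t-\bw^*}^2~\geq~
\frac12\inner{\bv_T,\bw_t-\bw^*}^2~=~\frac12z_T^2 .
\end{equation}

\subsection{Setting the $T,z_i$ Parameters}\label{subsec:set}

We first check that smoothness places no further constraint on the sequence.

\begin{lemma}\label{lem:smooth}
If $g^{(k)}$ is $L$-Lipschitz, then $\nabla^kh$ is $2^{k+1}L$-Lipschitz.
\end{lemma}
\begin{proof}
Define $A:\reals^{2T}\to\reals^T$ by $(A\bu)_i=\inner{\bv_{i-1}-\bv_i,\bu}$.
Orthonormality and the triangle inequality give $\norm{A\bu}\leq2\norm{\bu}$.
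For unit vectors $\bu_1,\ldots,\bu_k$,
\[
\nabla^kh(\bw)[\bu_1,\ldots,\bu_k]=\sum_{i=1}^Tc_i\,g^{(k)}(x_{i-1}-x_i)\prod_{j=1}^k(A\bu_j)_i .
\]
Replacing $\bw$ by $\bw+\bu_0$ adds $(A\bu_0)_i$ to the $i$-th argument, so it
changes this sum by at most
\[
L\sum_{i=1}^T\prod_{j=0}^k|(A\bu_j)_i|~\leq~L\prod_{j=0}^k\norm{A\bu_j}~\leq~2^{k+1}L\norm{\bu_0}.
\]
The first inequality uses Cauchy--Schwarz for the factors $j=0,1$, and
$|(A\bu_j)_i|\leq\norm{A\bu_j}$ for the others.
\end{proof}

Taking $k=1$ and $k=2$, we see that $\nabla f$ is Lipschitz with constant
$8\Delta+1\leq\mu_1$, and $\nabla^2f$ with constant $16=\mu_2$. By
\lemref{lem:min} and \eqref{eq:gap}, we therefore get a function of the required
kind with $T_\epsilon\geq T+1$ from any admissible sequence such that
\begin{equation}\label{eq:goal}
\sum_{i=1}^Tz_i^2\leq D^2\qquad\text{and}\qquad\frac12z_T^2>\epsilon .
\end{equation}
Let
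\[
P=\min\left\{\sqrt\Delta,\,D^{2/7}\right\}\geq1,\qquad
Q=\log_2\log_{18}\left(\frac1{256\epsilon}\right),\qquad
T=\lfloor\max\{P,Q\}\rfloor\geq1 .
\]
In both cases below, the gaps $z_{i-1}-z_i$ lie in $(0,\Delta]$, so
admissibility means $s_i\leq(z_{i-1}-z_i)^2$.

\paragraph{Case 1: $T\leq P$.} Take $z_i=T^2(T+1-i)$. Each gap is
$T^2\leq\Delta$, and $z_1,\ldots,z_T$ lie in $[1,T^3]$. Hence
\[
s_i\leq T^4=(z_{i-1}-z_i)^2,\qquad\sum_{i=1}^Tz_i^2\leq T^7\leq D^2,\qquad
\frac12z_T^2\geq\frac12>\epsilon .
\]

\paragraph{Case 2: $T\leq Q$.} Take $z_i=4^{1-2^i}$, so that $z_0=1$ and
$z_i=z_{i-1}^2/4\leq z_{i-1}/4$. Each gap is at most $1\leq\Delta$, and
\[
s_i\leq2z_i=\frac12z_{i-1}^2\leq\left(\frac34z_{i-1}\right)^2\leq(z_{i-1}-z_i)^2 .
\]
Moreover,
\[
\sum_{i=1}^Tz_i^2\leq s_1^2\leq\frac14\leq D^2,\qquad
\frac12z_T^2=8\cdot16^{-2^T}>18^{-2^Q}=256\epsilon>\epsilon .
\]

In either case, $T_\epsilon\geq T+1>\max\{P,Q\}\geq\frac14(3P+Q)$. Since
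$3\sqrt\Delta=\sqrt{\mu_1}$ and $3>16^{2/7}$, we have
$3P\geq\min\{\sqrt{\mu_1},(16D)^{2/7}\}$, and the theorem is
proved.\footnote{The bound also holds with a natural outer logarithm, because
$Q\ln2\leq\max\{P,Q\}$.}\qed

\section{Proof of \thmref{thm:convex}}\label{sec:convex}

By translation, assume $\bw_1=\mathbf{0}$. Let $T$ be the integer part of the
claimed bound. It suffices to show that $T_\epsilon\geq T+1$. If $T=0$ we may
take $f=0$, so suppose $T\geq1$.

In \eqref{eq:h}, take $z_0=D/\sqrt T$ and all weights equal to $1$. For any
convex $g\geq0$ with $g(0)=0$, the function $h$ attains its minimal value $0$ at
$z_0\sum_{i=1}^T\bv_i$, a point of norm $D$. If $\inner{\bv_T,\bw}=0$, then the
$T$ differences $x_{i-1}-x_i$ sum to $z_0$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
h(\bw)~\geq~T\,g(z_0/T)~=~T\,g\big(D/T^{3/2}\big).
\end{equation}

Now let $g$ be as in \eqref{eq:g} with $\Delta=2\mu_1/\mu_2$, and let
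$f=\frac{\mu_2}{16}h$. By \lemref{lem:smooth}, $\nabla f$ is $\mu_1$-Lipschitz
and $\nabla^2f$ is $\mu_2$-Lipschitz. For $0<u\leq x$ we have
$g''(u)\geq\frac{2u}{x}\min\{x,\Delta\}$, and integrating twice gives
$g(x)\geq\frac{x^2}{3}\min\{x,\Delta\}$. Choose the vectors by
\lemref{lem:hide}, applied to $\frac{\mu_2}{16}g$ with $\alpha=0$. Then for all
$t\leq T$, \eqref{eq:jensen} and the definition of $T$ yield
\[
f(\bw_t)-\min f~\geq~\min\left\{\frac{\mu_2D^3}{48\,T^{7/2}}~,~\frac{\mu_1D^2}{24\,T^2}\right\}
~\geq~\min\left\{\frac{5^{7/2}}{48}~,~\frac{25}{24}\right\}\epsilon~>~\epsilon,
\]
as required.\qed

\section{Proof of \thmref{thm:higher}}\label{sec:higher}

Again let $T$ be the integer part of the claimed bound, and assume
$\bw_1=\mathbf{0}$ and $T\geq1$. Keep $z_0$ and the weights as in
Section~\ref{sec:convex}, and take
\[
g(x)=\frac{\max\{x,0\}^{k+1}}{(k+1)!},\qquad f=\frac{\mu_k}{2^{k+1}}\,h .
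\]
Since $g^{(k)}(x)=\max\{x,0\}$ is $1$-Lipschitz, \lemref{lem:smooth} shows that
$\nabla^kf$ is $\mu_k$-Lipschitz. Choose the vectors by \lemref{lem:hide} as
before. By \eqref{eq:jensen}, for all $t\leq T$,
\[
f(\bw_t)-\min f~\geq~\frac{\mu_kD^{k+1}}{2^{k+1}(k+1)!\,T^{(3k+1)/2}}
~\geq~\frac{3^{(3k+1)/2}}{2^{k+1}}\,\epsilon~>~\epsilon,
\]
where the last step uses $(3k+1)/2\geq k+1$.\qed

\appendix

\section{An Additional Logarithmic Factor for Strongly Convex Functions}\label{app:log}

\citet{ASS19} note that accelerated gradient descent, followed by
cubic-regularized Newton steps, needs only
\begin{equation}\label{eq:upper}
\Ocal\left(\sqrt{\frac{\mu_1}{\lambda}}\,\log\left(\frac{\mu_1\mu_2^2D^2}{\lambda^3}\right)
+\log\log_2\left(\frac{\lambda^3}{\mu_2^2\epsilon}\right)\right)
\end{equation}
queries. They conjecture that a logarithmic factor of this kind, possibly a
smaller one, belongs in the lower bound as well. We confirm this by prescribing
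a geometric progression, the shape of the minimizer in the first-order lower
bound of \citet[Section 2.1.4]{Nes04}. Nothing above depends on this appendix.

\begin{theorem}\label{thm:log}
\thmref{thm:strong} remains true if its bound is replaced by
\[
T_\epsilon~\geq~\frac16\sqrt{\frac{\mu_1}{\lambda}}\,
\ln\left(\frac{\mu_2D/\lambda}{(\mu_1/\lambda)^{7/4}}\right).
\]
\end{theorem}
\begin{proof}
Normalize as in Section~\ref{sec:strong}, and let
$m=\sqrt\Delta/2=\sqrt{\mu_1}/6$. Since $\Delta\geq1$, we have
$m(m+1)\leq\Delta$. Since $16<9^{7/4}$, the claimed bound is at most
$m\ln(D/\Delta^{7/4})$, and we may assume that this quantity is nonnegative. Take
\[
T=1+\left\lfloor m\ln\big(D/\Delta^{7/4}\big)\right\rfloor,\qquad
z_i=m\Delta\left(1+\frac1m\right)^{T-i}.
\]
The gaps are $z_{i-1}-z_i=z_i/m\geq\Delta$, and
$g'(x)=2\Delta x-\Delta^2\geq\Delta x$ for $x\geq\Delta$. Summing a geometric
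series gives
\[
s_i\leq(m+1)z_i\leq\Delta z_i/m\leq g'(z_{i-1}-z_i),
\]
so the sequence is admissible. Finally, $\frac12z_T^2\geq\frac18>\epsilon$ and
\[
\sum_{i=1}^Tz_i^2~\leq~z_1s_1~\leq~(m+1)m^2\Delta^2e^{2(T-1)/m}
~\leq~\Delta^{7/2}e^{2(T-1)/m}~\leq~D^2 .
\]
Thus \eqref{eq:goal} holds, and $T_\epsilon\geq T+1$.
\end{proof}

If $\mu_2D/\lambda\geq(\mu_1/\lambda)^2$, the logarithm in \thmref{thm:log} is at
least $\frac18\ln(\mu_2D/\lambda)\geq\frac1{20}\ln(\mu_1\mu_2^2D^2/\lambda^3)$.
In that regime, Theorems~\ref{thm:strong} and~\ref{thm:log} together match
\eqref{eq:upper} up to a constant factor.

\end{document}
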